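# A SHORT PROOF OF THE WEAK CONVERGENCE OF k-NN DENSITY AND REGRESSION ESTIMATORS WITH VARYING k

Claude

*Autonomous unpublished manuscript*

> A short proof is given of the two weak convergence theorems of Bhattacharya and Mack (1987) for $k$-nearest neighbor estimators at a fixed point of the line, with $k$ between two positive multiples of $n^{4/5}$. The hypotheses are the original ones: positive density and second-order smoothness at the point and, for regression, a continuous residual variance and a bounded or Lipschitz conditional fourth central moment. Both theorems are read off from one limit theorem for sums of iid marks over a shrinking window.

AMS *subject classifications*. Primary 62G05; secondary 62G20, 60F17.

*Key words and phrases.* Nearest neighbor, density estimation, regression estimation, marked empirical process, weak convergence.

**1. Introduction.** When the smoothing parameter of a nonparametric estimator is chosen from the data, one needs the joint behavior of the estimators over a whole range of that parameter. For kernel density estimators at a point, this was described by Krieger and Pickands (1981). For $k$-nearest neighbor ($k$-NN) density and regression estimators in one dimension, it was described by Bhattacharya and Mack (1987). Under second-order smoothness and, for regression, conditions on the residual moments, they showed that the normalized error at $k=[n^{4/5}t]$ converges weakly to a parabola in $t$ plus a multiple of $t^{-1}B(t)$, where $B$ is a Brownian motion.

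Their proof takes seven lemmas and treats the two problems by different methods. The density estimator is handled through an expansion of a quantile function, exponential tail bounds and the representation of uniform order statistics by sums of exponentials. The regression estimator requires, in addition, the conditional independence of induced order statistics, a conditional Skorokhod embedding and the Hájek–Rényi inequality.

Another line of work compares nearest neighbors with windows of nonrandom width. Moore and Yackel (1977) transferred consistency theorems in this way, and Davydov and Egorov (2000) related sums of induced order statistics over the whole sample to marked empirical processes. Closest in method to the present paper is Portier (2021), who evaluates a process indexed by the radius at the random $k$-NN radius and appeals to equicontinuity. His central limit theorem concerns a class of functions and a single sequence $k_n$, and it rests on bracketing entropy. The bias is bounded separately, and in one dimension the bound is negligible for $k_n=o(n^{2/3})$.

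In this paper we prove both theorems of Bhattacharya and Mack, under their assumptions, by a single argument consisting of two lemmas. The theorems are stated in Section 2 and proved in Sections 3 and 4. We sum a mark $W$ over a window of nonrandom width and then substitute the $k$-NN radius for that width. Two observations keep the argument short:

(i) The mark is not split into a conditional mean and a residual. The summands are therefore iid, and the bias is an ordinary integral.

(ii) For $W=1$, the sum at the $k$-NN radius is exactly $k$. This identity locates the radius and also yields the density theorem. The regression theorem is the case in which $W$ is the centered response.

The ingredients are classical, and our contribution is only their arrangement. Apart from standard facts about weak convergence, we use Lyapunov's central limit theorem and Chentsov's moment criterion. The criterion is checked as for the ordinary empirical process in Billingsley (1968) and for marked empirical processes in Stute (1997). The substitution is a random change of time in the sense of Billingsley (1968), Section 17.

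**2. The main results.** Let $(X_i,Z_i)$, $i\ge1$, be iid copies of a pair $(X,Z)$ of real random variables, where $X$ has density $f$. In the regression problem, write
$$\mu(y)=E(Z\mid X=y),\qquad \sigma^2(y)=\operatorname{Var}(Z\mid X=y),\qquad \xi(y)=E[\{Z-\mu(y)\}^4\mid X=y].$$
Fix a point $x$, and put $Y=|X-x|$ and $Y_i=|X_i-x|$. Since $X$ has a density, the distances $Y_1,\dots,Y_n$ are a.s. positive and distinct. Arrange them as $Y_{n1}<\dots<Y_{nn}$, and let $Z_{nj}$ be the response belonging to $Y_{nj}$. For $0<a\le t\le b<\infty$, the $k$-NN estimators of $f(x)$ and $\mu(x)$ are
$$T_n(t)=\frac{k-1}{2nY_{nk}},\qquad S_n(t)=\frac1k\sum_{j=1}^kZ_{nj},\qquad\text{where } k=[n^{4/5}t].\tag{1}$$

The assumptions are those of Bhattacharya and Mack (1987):

1. The density is positive at $x$, and its second derivative is continuous there.
2. The second derivative of $\mu$ is continuous at $x$.
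3. The function $\sigma^2$ is continuous at $x$.
4. The function $\xi$ is bounded, or else it is Lipschitz.

Throughout, $B$ is a standard Brownian motion and $\to_{\mathscr D}$ is weak convergence in the Skorokhod space $D$ of the indicated interval.

THEOREM D.1. *Let Assumption 1 hold, and put $\alpha_D=f(x)$ and $\beta_D=f''(x)/\{24f^2(x)\}$. Then, whenever $0<a<b<\infty$,*
$$\{n^{2/5}[T_n(t)-\alpha_D]-\beta_Dt^2,\ a\le t\le b\}\to_{\mathscr D}\{\alpha_Dt^{-1}B(t),\ a\le t\le b\}.$$

THEOREM R.1. *Let Assumptions 1–4 hold, and put $\alpha_R=\mu(x)$ and $\beta_R=\{f(x)\mu''(x)+2f'(x)\mu'(x)\}/\{24f^3(x)\}$. Then, whenever $0<a<b<\infty$,*
$$\{n^{2/5}[S_n(t)-\alpha_R]-\beta_Rt^2,\ a\le t\le b\}\to_{\mathscr D}\{\sigma(x)t^{-1}B(t),\ a\le t\le b\}.$$

REMARK 2.1. The proofs use slightly less than is assumed. The second derivatives need only exist at $x$, and $\xi$ need only be bounded near $x$.

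**3. Proof of Theorem D.1.** Assumption 1 is in force from now on, and $n$ is taken sufficiently large. We use the following form of Chentsov's criterion [Billingsley (1968), Theorem 15.6]. *Let $G_n$ and $G$ be random elements of $D[0,c]$, with $G$ continuous. Suppose that the finite-dimensional distributions of $G_n$ converge to those of $G$, and that for some constant $K$, all large $n$ and all $0\le s\le t\le u\le c$,*
$$E\big[\{G_n(t)-G_n(s)\}^2\{G_n(u)-G_n(t)\}^2\big]\le K(u-s)^2.\tag{2}$$
*Then $G_n\to_{\mathscr D}G$.*

Recall also that Skorokhod convergence to a continuous function is uniform. Hence the continuous mapping theorem applies, for continuous limit processes, to measurable maps that are continuous in the uniform norm.

By a *mark* we mean a real function $W$ of $(X,Z)$ such that

(a) $g(y)=E(W\mid X=y)f(y)$ is twice differentiable at $x$;

(b) $E(W^2\mid X=y)$ is continuous at $x$;

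(c) $E(W^4\mid X=y)$ is bounded near $x$.

With a mark we associate the constants
$$\theta=g(x)/f(x),\qquad \gamma=g''(x)/\{24f^3(x)\},\qquad v=E(W^2\mid X=x).$$
Let $W_i$ be its value at $(X_i,Z_i)$, let $r_n=n^{-1/5}/\{2f(x)\}$, and define for $u\ge0$
$$Q_n(u)=n^{-4/5}\sum_{i=1}^nW_i\,1(Y_i\le ur_n),\qquad H_n(u)=n^{2/5}\{Q_n(u)-\theta u\}.$$

LEMMA 1. *For every mark and every $c>0$, $H_n\to_{\mathscr D}H$ on $[0,c]$, where $H(u)=\gamma u^3+v^{1/2}B(u)$.*

PROOF. By (a) and Taylor's formula, uniformly in $0\le u\le c$,
$$EQ_n(u)=n^{1/5}\int_{x-ur_n}^{x+ur_n}g(y)\,dy=n^{1/5}\{2g(x)ur_n+\tfrac13g''(x)u^3r_n^3+o(r_n^3)\}=\theta u+n^{-2/5}\{\gamma u^3+o(1)\}.$$
Thus $EH_n(u)\to\gamma u^3$ uniformly, and it remains to prove that $G_n=H_n-EH_n\to_{\mathscr D}v^{1/2}B$.

Put $A(u)=W1(Y\le ur_n)$, so that $n^{2/5}G_n$ is a sum of $n$ independent copies of $A-EA$. The set $\{y: sr_n<|y-x|\le ur_n\}$ has length $n^{-1/5}(u-s)/f(x)$. Integrating the conditional moments of $W$ against $f$ over this set, we obtain from (b) and (c), for $0\le s\le u\le c$ and some constant $C$,
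$$n^{1/5}EA^2(u)\to vu,\qquad n^{1/5}E|A(u)-A(s)|^j\le C(u-s),\quad j=1,2,4.\tag{3}$$
Since $A(0)=0$ a.s., it follows that for $s\le u$,
$$\operatorname{Cov}(G_n(s),G_n(u))=n^{1/5}\{EA^2(s)-EA(s)\,EA(u)\}\to vs.$$
A fixed linear combination of values of $G_n$ is a sum of $n$ iid centered terms. By (3), their fourth moments add up to $n\cdot n^{-8/5}\,O(n^{-1/5})\to0$. Lyapunov's theorem (or Chebyshev's inequality, if the limiting variance is 0) and the Cramér–Wold device now give the convergence of the finite-dimensional distributions.

To check (2), put $U=A(t)-A(s)$ and $V=A(u)-A(t)$, with centered versions $\bar U$ and $\bar V$. Because $UV=0$, we have
$$\bar U\bar V=EU\,EV-U\,EV-V\,EU,$$
and each of the three terms has $L^2$-norm at most $(EU^2EV^2)^{1/2}$. Hence $E(\bar U\bar V)^2\le9EU^2EV^2$. For independent copies $(\bar U_i,\bar V_i)$, this and the Cauchy–Schwarz inequality yield
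$$E\Big[\Big(\sum_1^n\bar U_i\Big)^2\Big(\sum_1^n\bar V_i\Big)^2\Big]=nE(\bar U\bar V)^2+n(n-1)\{E\bar U^2E\bar V^2+2(E\bar U\bar V)^2\}\le9n^2EU^2EV^2.$$
The left side of (2) is therefore at most $9n^{2/5}EU^2EV^2$, which is at most $9C^2(u-s)^2$ by (3). □

Now let $\rho_n(t)=Y_{nk}/r_n$, with $k=[n^{4/5}t]$, be the rescaled $k$-NN radius. The window $\{Y\le\rho_n(t)r_n\}$ contains exactly the $k$ nearest neighbors. The constant $W=1$ is a mark, with $\theta=v=1$ and $\gamma=\beta_D/\alpha_D$. Writing $N_n$ for its process $Q_n$, we thus have
$$N_n(\rho_n(t))=n^{-4/5}k.\tag{4}$$
Below, $o_p(1)$ denotes a term whose supremum in absolute value over $a\le t\le b$ tends to 0 in probability.

LEMMA 2. *We have $\rho_n(t)=t+o_p(1)$ and, for every mark, $H_n(\rho_n(t))=H_n(t)+o_p(1)$.*

PROOF. Take $c=b+1$. By Lemma 1 with $W=1$,
$$\delta_n=\sup_{0\le u\le c}|N_n(u)-u|\to_p0.$$
If $\delta_n<1$, then $N_n(c)>b$, so (4) and the monotonicity of $N_n$ give $\rho_n(t)\le c$ for all $t\in[a,b]$. On this event, (4) also gives $|\rho_n(t)-t|\le\delta_n+n^{-4/5}$. This proves the first assertion.

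Let $\omega(z,\delta)$ be the supremum of $|z(u)-z(s)|$ over $s,u\in[0,c]$ with $|u-s|<\delta$. By the first assertion, Lemma 1 and the continuous mapping theorem, for all $\varepsilon,\delta>0$,
$$\limsup_nP\Big[\sup_{a\le t\le b}|H_n(\rho_n(t))-H_n(t)|\ge\varepsilon\Big]\le\limsup_nP[\omega(H_n,\delta)\ge\varepsilon]\le P[\omega(H,\delta)\ge\varepsilon].$$
The last probability tends to 0 as $\delta\downarrow0$, since $H$ is continuous. □

To prove Theorem D.1, take $W=1$. By (1), $T_n(t)=\alpha_Dn^{-4/5}(k-1)/\rho_n(t)$, and by (4), $H_n(\rho_n(t))=n^{2/5}\{n^{-4/5}k-\rho_n(t)\}$. Hence
$$n^{2/5}[T_n(t)-\alpha_D]=\alpha_D\,\frac{H_n(\rho_n(t))-n^{-2/5}}{\rho_n(t)}=\alpha_Dt^{-1}H_n(t)+o_p(1).\tag{5}$$
The last step uses Lemma 2, the inequality $t\ge a>0$, and the fact that $\sup_{[a,b]}|H_n|$ is bounded in probability by Lemma 1. By Lemma 1 again, the right side of (5) converges weakly on $[a,b]$ to
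$$\alpha_Dt^{-1}\{\gamma t^3+B(t)\}=\beta_Dt^2+\alpha_Dt^{-1}B(t).\qquad\square$$

**4. Proof of Theorem R.1.** Take $W=Z-\mu(x)$. Then
$$\begin{aligned}
g(y)&=\{\mu(y)-\mu(x)\}f(y),\\
E(W^2\mid X=y)&=\sigma^2(y)+\{\mu(y)-\mu(x)\}^2,\\
E(W^4\mid X=y)&\le8\xi(y)+8\{\mu(y)-\mu(x)\}^4.
\end{aligned}$$
Either alternative in Assumption 4 makes $\xi$ bounded near $x$. So Assumptions 1–4 show that $W$ is a mark, with $\theta=0$, $\gamma=\beta_R$ and $v=\sigma^2(x)$.

The sum of $W_i$ over the $k$ nearest neighbors is $n^{4/5}Q_n(\rho_n(t))$, and $n^{4/5}/k\to t^{-1}$ uniformly on $[a,b]$. Therefore, by Lemmas 1 and 2,
$$n^{2/5}[S_n(t)-\alpha_R]=\frac{n^{4/5}}{k}H_n(\rho_n(t))=t^{-1}H_n(t)+o_p(1).\tag{6}$$
By Lemma 1, the right side converges weakly on $[a,b]$ to $\beta_Rt^2+\sigma(x)t^{-1}B(t)$. □

REMARK 4.1. The uniform-kernel density estimator with half-width $tr_n$ equals $\alpha_DN_n(t)/t$. The leading term in (5) is exactly $n^{2/5}$ times its error. Under Assumption 1, therefore, this estimator and $T_n(t)$ differ by $o_p(n^{-2/5})$, uniformly on $[a,b]$. This accounts for the agreement in form, noted by Bhattacharya and Mack, between their limit and that of Krieger and Pickands (1981).
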